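# An Approximation Scheme for Building a Track and Its Stations at Given Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to choose a polygonal track between two cities together with its stations, so as to serve as much demand as possible under a construction budget and a limit on the number of stations. For stations chosen from a finite set of sites in the Euclidean plane, we give a deterministic polynomial-time approximation scheme, on the real RAM, that exceeds neither limit. It applies when the settlements have a common radius, radii from a fixed set, or gains that decay at most as fast as a fixed power of the distance. The areas served by different sites may overlap arbitrarily. In the radius models we can also place stations anywhere in the plane, if the length of the track may exceed its bound by a factor $1+\xi$; the time is then polynomial in $1/\xi$ as well.

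**Keywords:** Railway optimization, orienteering, maximum coverage, approximation scheme, dynamic programming.

## 1 Models and Problems

A new railway line attracts customers through its stations, but much of its cost lies in the track. The two cannot be planned separately. A station near a village may need a detour, and two stations near the same village do not win its inhabitants twice.

Kranakis, Penna, Schlude, Taylor and Widmayer [15] showed how to optimize track and stations together when the track is a straight line of any length. They set aside the full problem with a budget for both, and asked for the best polygonal track between two given cities. We study this question in the following form, which we call MAX POLYLINE GAIN.

**Input:** A set $P$ of $n$ settlements in the Euclidean plane, each with a non-increasing gain function $g_p\ge 0$. A set $F$ of $m$ distinct points, the *sites*, with building costs $c_v\ge0$. Two distinct sites $s,t$ of cost zero, the cities. A price $\lambda\ge0$ per unit of track, a budget $B\ge\lambda|st|$, and an integer $0\le k\le m$.

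**Solution:** A *track*, that is, a polygonal path $T=(s,v_1,\dots,v_j,t)$ through distinct sites, called its *stations*. It is *feasible* if $j\le k$ and $\lambda|T|+\sum_i c_{v_i}\le B$, where $|T|$ is its length.

**Goal:** Maximize $\mathrm{gain}(T)=\sum_{p\in P}g_p(x_p)$ over feasible tracks, where $x_p$ is the distance from $p$ to its nearest station.

For $\lambda=1$ and $c_v=0$, this means separate limits on the length and on the number of new stations. We consider the three kinds of gain proposed in [15].

**Single radius.** Settlement $p$ has a demand $d_p$. We have $g_p(x)=d_p$ for $x\le R$, and $g_p(x)=0$ otherwise.

**Multiple radii.** The common radius is replaced by a radius $R_p$, and a station $v$ *covers* $p$ if $|pv|\le R_p$. Settlements may share a location, so staircase gain functions are included. The radii have *resolution* $\Gamma$ if, after scaling, they lie in $[1,\Gamma]$ and any two are equal or differ by at least $1$. A single radius has resolution $1$, and every fixed finite set of positive radii has constant resolution. To count only new customers, one first deletes the settlements covered by $s$ or $t$.

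**Distance based gains.** The gains have *decay order* $\beta$ if $g_p(x')\ge (x/x')^\beta g_p(x)$ whenever $0<x\le x'$. The example $d_p/(x+1)$ of [15] has decay order $1$.

The problem is NP-hard already for a single radius and unit demands. Indeed, with $F=P$ and a very small radius it contains the Euclidean traveling salesman path problem [17]. Since feasibility involves sums of square roots, we work on a real RAM with square roots. We assume that each $g_p$ can be evaluated in polynomial time.

### 1.1 Previous Work

Trading the length of a route against the population near it goes back at least to Current, ReVelle and Cohon [10]; see [12] for a survey. The paper [15] gives exact algorithms for a freely chosen straight track and for two restricted cases of two given parallel tracks. It also identifies the main obstacle: when two pieces of track compete for the same settlements, the obvious dynamic program fails.

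Two special cases of our problem are known to have a polynomial-time approximation scheme (PTAS).

- If the sites are the settlements and each covers only itself, we get *Euclidean orienteering*. After a constant-factor algorithm [3], Chen and Har-Peled [9] gave a PTAS, which Gottlieb, Krauthgamer and Rika [13] made faster. Ren and Salavatipour [19] gave a quasi-polynomial scheme for doubling metrics.
- If only the number of stations is limited, we get *maximum coverage* by disks, for which local search is a PTAS [7].

The orienteering schemes need rewards that add up over the stops, while local search does not control the length of a route. The gain in our problem is submodular, and for orienteering with submodular rewards Chekuri and Pál [8] give a logarithmic approximation in quasi-polynomial time. Orienteering with overlapping disks has also been studied heuristically [18]. Work on tours that must serve *all* points [1, 11] approximates the cost instead of respecting a budget.

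We know of no earlier approximation scheme for MAX POLYLINE GAIN with overlapping areas, even for a single radius and free, unlimited stations.

### 1.2 Our Results

For every fixed $\varepsilon>0$, we compute in polynomial time a feasible track with at least $1-\varepsilon$ times the optimal gain in two settings:

- radii of constant resolution, in particular a single radius (Theorem 9);
- gains of constant decay order (Theorem 16).

The budget, the number of stations and the radii are all respected exactly. Corollary 15 treats stations placed anywhere in the plane, for radii of constant resolution and with a length overrun of $1+\xi$. The exponents in our running times are large, and we do not optimize them.

The algorithm is a dynamic program that finds the best solution of bounded "width" (Sect. 2). The real work is to show that some near-optimal solution has bounded width. There are two difficulties.

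First, a track may be almost straight, so that its useful detours are tiny compared with its length. Every modification must be paid for out of those detours (Sect. 3).

Second, a small area may contain arbitrarily many essential stations, each barely reaching a few settlements. No station may be moved, and the order of the stations along the track need not match the order in which they compete for settlements. In Sect. 4 we give up a small part of the demand according to the *direction* from which it is served. The remaining stations form rows that are either almost parallel or clearly transversal. Transversal rows can be separated, and almost parallel rows can be swept together with the track.

Several ingredients are borrowed. Charging to the excess of a path is due to Blum et al. [5], and saving length on one of a few legs to [9]. The choice of axes and the merging of backward edges follow [5, 13]. We use Arora's random dissection [4], the shifting technique [14], and an exchange argument of the kind used in [6]. Fixing a few disks per cell and sweeping the envelopes of the others, after making their interactions acyclic, is the approach of Li and Jin [16] to weighted unit disk cover; see also [2]. What is new is the reconciliation of such a sweep with a track under a hard budget.

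Throughout, $1/\varepsilon$ is an integer and $\varepsilon\le1/20$. Constants hidden in $O(1)$ depend only on $\varepsilon$ and $\Gamma$.

## 2 Dynamic Programming

We merge settlements that have the same location and, in the radius models, the same radius.

**Definition 1** *A subset of $P$ is* basic *if it consists of the settlements in a closed disk, or of all settlements with a given radius. It is* $w$-simple *if it is a Boolean combination of at most $w$ basic sets.*

As $P$ is finite, the settlements in a half-plane also form a basic set. There are $O(n^3)$ basic sets, so for fixed $w$ all $w$-simple sets can be listed in polynomial time.

A *plan* $(T,f)$ is a track $T$ with a partial map $f$ from $P$ to its stations. Its *value* is $\sum g_p(|p\,f(p)|)$, summed over the assigned settlements. This is at most $\mathrm{gain}(T)$. The *items* of the plan are its stations and all the settlements. Its *links* are the edges of $T$ and the pairs $\{p,f(p)\}$.

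For a set $I$ of items, let $\partial I$ be the set of stations, inside or outside $I$, that are ends of links with exactly one end in $I$.

**Definition 2** *A set $I$ of items is* $w$-narrow *if $I\cap P$ is $w$-simple and $|\partial I|\le w$. A plan has* width at most $w$ *if the set of all its items can be split in two recursively, down to single items, so that every set that occurs is $w$-narrow.*

We say *simple* and *narrow* when $w=O(1)$. Single items are narrow, and so is a union of $O(1)$ narrow sets.

**Lemma 3** *For fixed $w$ and $\varepsilon$, one can compute in polynomial time a feasible track whose gain is at least $1-\varepsilon$ times the value of every feasible plan of width at most $w$.*

PROOF. A *fragment* consists of:

- a multigraph whose vertices are copies of sites, with at most $2w+2$ *active* vertices, at distinct sites, and at most $k$ inactive ones;
- a $w$-simple set $A$;
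- a number, its *credit*.

Its *cost* is $\lambda$ times its total edge length, plus the building costs of its inactive vertices. We generate fragments by the following rules, each allowed whenever the result is a fragment.

1. Start with one active vertex, $A=\emptyset$ and credit $0$; or with no vertex, $A=\{p\}$ and credit $0$; or with one active vertex $v$, $A=\{p\}$ and credit $g_p(|pv|)$.
2. Add an edge between two active vertices.
3. Deactivate a vertex other than $s,t$, provided that its degree is even and its component has another active vertex.
4. Join two fragments whose sets $A$ are disjoint. Unite these sets, add the credits, take the disjoint union of the graphs, and identify active vertices at the same site.

Every component always contains an active vertex. Call a fragment *complete* if its active vertices are $s$ and $t$, both of odd degree. Its graph is then connected and has an Euler trail from $s$ to $t$. Skipping repeated sites gives a track of no larger cost with at most $k$ new stations. No settlement is credited twice, so the gain of this track is at least the credit.

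Conversely, take a feasible plan of width at most $w$. For each set $I$ in its splitting we generate a fragment with:

- the stations of $I\cup\partial I$ as vertices, of which $\partial I\cup(I\cap\{s,t\})$ are active;
- the track edges with both ends in $I$;
- $A=I\cap P$, credited according to $f$.

Rule 1 does this for single items. Suppose $I$ splits into $I_1$ and $I_2$. A station occurring in both fragments is active in both. We join the fragments and add the edges between $I_1$ and $I_2$, whose ends are active. We then deactivate each active vertex $v\notin\partial I\cup\{s,t\}$. Such a vertex lies in $I$ and has both its edges present. Following the track from $v$ towards $s$, we reach $s$ or a vertex of $\partial I$ without leaving $I$, so Rule 3 applies. At the root we obtain a complete fragment with the cost and the value of the plan.

To search the fragments, guess the largest term $g^*$ in the value of the plan. There are at most $nm$ choices, and if $g^*=0$ the straight track will do. In Rule 1, forbid credits above $g^*$ and round the others down to multiples of $\varepsilon g^*/n$. This loses at most $\varepsilon g^*$ and leaves $O(n^2/\varepsilon)$ possible credits.

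The *state* of a fragment records its active sites, their degree parities and their partition into components, the number of inactive vertices, the set $A$ and the credit. There are polynomially many states. The states of the arguments determine whether a rule applies and which state results.

We keep the cheapest fragment found for each state, and apply all rules in rounds. Costs are additive and nonnegative, so a cheapest derivation need not repeat a state along a branch. Hence as many rounds as there are states suffice. Stored fragments stay small, because two of any three parallel edges can be deleted. Finally, we take a complete fragment of cost at most $B$ and largest credit. □

## 3 Rearranging a Track

A *path* is a sequence of distinct points. A *reordering* of a path has the same vertices, the same first vertex and the same last vertex. Write $\vec W$ for the vector from the first to the last vertex of $W$. The *excess* of $W$ is $\mathrm{exc}(W)=|W|-|\vec W|$.

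Let $\tau$ be the unit vector along $\vec W$. Then $\mathrm{exc}(W)=\sum_e(|e|-\tau\cdot\vec e)$, summed over the edges, and every term is nonnegative. Hence, for any family of edge-disjoint subpaths $Y$,

$$\sum_Y \mathrm{exc}(Y)\;\le\;\sum_Y\bigl(|Y|-\tau\cdot\vec Y\bigr)\;\le\;\mathrm{exc}(W). \tag{1}$$

Suppose $W$ traverses the edges $(a,b)$ and $(a',b')$, in these directions, and the four vertices are distinct. *Exchanging* the two edges means replacing them by $aa'$ and $bb'$. This reverses the part in between and gives a reordering of $W$.

For a region $Z$, let $\mathrm{cut}(Z)$ be the number of edges with exactly one end in $Z$. The following is immediate.

**Fact 4** *An exchange does not increase $\mathrm{cut}(Z)$ unless $Z$ separates both $a$ from $a'$ and $b$ from $b'$. Skipping an inner vertex increases neither $\mathrm{cut}(Z)$ nor the length.*

### 3.1 Few Edges Leave a Square

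Fix orthogonal axes, a length $\delta>0$, and an integer $h\ge0$ such that $2^h\delta$ exceeds the diameter of $P\cup F$. A *random dissection* consists of the axis-parallel grids of mesh $2^i\delta$, for $0\le i\le h$, through a common point chosen uniformly in $[0,2^h\delta)^2$.

The faces of grid $i$ are the *squares* of level $i$, and those of level $0$ are *cells*. Almost surely, no input point lies on a grid line. Given grid $i<h$, each of its lines belongs to grid $i+1$ with probability $1/2$.

**Lemma 5** *Let $r\ge1$ be an integer, and let $\vec W$ make an angle of at least $\varphi>0$ with both axes. For a random dissection, $W$ has a reordering with $\mathrm{cut}(\Sigma)\le10r$ for every square $\Sigma$, whose expected length is at most*
$$|W|+\frac{6\,\mathrm{exc}(W)}{r(1-\cos\varphi)}.$$

PROOF. We work in rounds $i=0,\dots,h$. The choices in round $i$ depend only on grid $i$ and the current path.

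Suppose a square $\Sigma$ of level $i$ has $\mathrm{cut}(\Sigma)>10r$. More than $4r$ edges lead out of it, and more than $r$ of these leave through the same side. Two of them, $(a,b)$ and $(a',b')$, cross that side at most $2^i\delta/r$ apart. We exchange them. By the triangle inequality through the two crossing points, this adds at most $2\cdot2^i\delta/r$ to the length.

The exchange lowers $\mathrm{cut}(\Sigma)$ by two. Every other square is inside $\Sigma$, contains it, or is disjoint from it, so by Fact 4 its cut does not grow. We repeat until all squares of level $i$ meet the bound.

Call a line *heavy* if the original path crosses it at least twice. During round $i$, let $\Psi$ be $2^i\delta$ times the number of crossings of the current path with heavy lines of grid $i$.

No line of grid $i$ separates $a$ from $a'$. So no such line gains crossings, in this round or in an earlier one. The line through the chosen side loses two crossings, and is therefore heavy. Thus an exchange costs at most $1/r$ times the decrease of $\Psi$.

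Passing to the next round doubles the factor $2^i\delta$ and keeps each line with probability $1/2$, which preserves the expectation of $\Psi$. Hence the expected total cost is at most $1/r$ times the expected initial value of $\Psi$.

To bound that value, call an edge *backward* if its horizontal displacement has the sign opposite to that of $\vec W$. At least a third of the crossings of a heavy vertical line are by backward edges. These edges make an angle of at least $\varphi$ with $\vec W$, so by (1) their total length is at most $\mathrm{exc}(W)/(1-\cos\varphi)$. An edge $e$ crosses at most $|e|/\delta$ vertical lines of grid $0$ in expectation. So vertical lines contribute at most $3\,\mathrm{exc}(W)/(1-\cos\varphi)$. The same holds for horizontal lines. □

For a track $T^*$, let $\sigma(p)$ denote a station of $T^*$ nearest to $p$.

**Lemma 6** *For every track $T^*$ there are a subset $S$ of its stations, a number $E\ge0$ and orthogonal axes with the following properties. The settlements with $\sigma(p)\notin S$ contribute at most $\varepsilon\,\mathrm{gain}(T^*)$. For any $\delta$ and $h$, with probability at least $2/3$ there is a track $T_1$ with station set $S$ such that:*

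1. *$\mathrm{cut}(\Sigma)=O(1)$ for every square $\Sigma$;*
2. *$|T_1|\le|T^*|-2\varepsilon E/3$;*
3. *$T_1$ is a concatenation of at most $1/\varepsilon$ paths, its* legs, *of total excess at most $2E$.*

PROOF. Give each station $v$ a weight equal to the total gain of the settlements with $\sigma(p)=v$. Walk along the inner stations of $T^*$, and cut the track at the current station whenever the weight collected since the last cut exceeds $\varepsilon\,\mathrm{gain}(T^*)$. This gives at most $1/\varepsilon$ legs. The inner stations of each leg weigh at most $\varepsilon\,\mathrm{gain}(T^*)$.

Let $E$ be the total excess of the legs. Replace a leg of largest excess by a single edge, which saves at least $\varepsilon E$. Let $S$ be the set of remaining stations.

There are at most $1/\varepsilon$ leg directions modulo $\pi/2$. So we can choose axes that make an angle of at least $\varphi=\pi\varepsilon/4$ with all of them. Apply Lemma 5 to each leg, with $r=O(1)$ so large that the expected total increase is at most $\varepsilon E/9$. By Markov's inequality, the increase is at most $\varepsilon E/3$ with probability at least $2/3$. □

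### 3.2 Stations in Rows

We next consider a path whose vertices are partitioned into at most $q$ sets, called *rows*. A *secant* of a row is a line through two of its points. For $0<\gamma\le\pi/2$, two rows are *$\gamma$-transversal* if every secant of one makes an angle of at least $\gamma$ with every secant of the other.

**Lemma 7** *Suppose the rows of $W$ are divided into classes, and rows of different classes are $\gamma$-transversal. For every $\mu>0$ there is a reordering of length at most $|W|+\mu\,\mathrm{exc}(W)$ in which the number of edges between different classes is bounded by a function of $q,\gamma,\mu$.*

PROOF. We may assume that $W$ is a shortest reordering of itself. Fix rows $H,H'$ of different classes, and let $\ell_1\ge\ell_2\ge\cdots$ be the lengths of the edges between them.

Let $a,a'\in H$ and $b,b'\in H'$. The difference of the vectors $a'-a$ and $b'-b$ has length at most $|ab|+|a'b'|$. By transversality, it also has length at least $\sin\gamma$ times that of either vector. With $K=2/\sin\gamma$, we get

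$$|aa'|+|bb'|\le K\,(|ab|+|a'b'|). \tag{2}$$

*The lengths decrease geometrically.* Consider the edges between $H$ and $H'$ with length in $(\ell/2,\ell]$. By (2), their ends in $H$ lie in a disk of radius $2K\ell$, and so do their ends in $H'$. If there are more than a suitable $M=M(\gamma)$ such edges, two of them start in the same row, with starts at most $\ell/2$ apart and ends at most $\ell/2$ apart. Exchanging these would shorten $W$. Hence $\ell_{j+M}\le\ell_j/2$.

*The third length is bounded by the excess.* In one of the two rows, say $H$, all secants make an angle of at least $\gamma/2$ with $\vec W$. Let $Y$ be the subpath from the first to the last vertex in $H$. By (1), $|Y|(1-\cos(\gamma/2))\le\mathrm{exc}(W)$. All but at most two edges with an end in $H$ belong to $Y$. So $\ell_3\le\mathrm{exc}(W)/(1-\cos(\gamma/2))$.

Consequently there is $j_0=j_0(q,\gamma,\mu)$ with $\sum_{j>j_0}\ell_j\le\mu\,\mathrm{exc}(W)/(Kq^2)$. For every such pair of rows, call the edges with $j>j_0$ *short*.

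While some pair has three short edges, two of them start in the same row, and we exchange them. The new edges lie within rows. By (2), each exchange costs at most $K$ times the length it removes, so the total cost is at most $\mu\,\mathrm{exc}(W)$. At most $q^2(j_0+2)$ edges between classes remain. □

**Lemma 8** *Suppose every secant of every row of $W$ makes an angle of at most $\eta\le1/6$ with the $x$-axis. There is a reordering of length at most $|W|+2\eta^2\mathrm{exc}(W)$ in which each vertical line avoiding the vertices crosses at most $5q^3$ edges.*

PROOF. Take the subpath from the first vertex to the last vertex of the same row, skip one edge, and repeat. This splits $W$ into at most $q$ *pieces* joined by single edges. Each piece begins and ends in the same row. By (1), the pieces have total excess at most $\mathrm{exc}(W)$.

Consider a piece $W'$ with at least two vertices. By symmetry, assume that its unit direction $\tau$ is within $\eta$ of the positive $x$-direction. Call an edge *backward* if $x$ decreases along it. Let $J$ be a connected component of the union of the closed $x$-ranges of the backward edges.

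The vertices with abscissa in $J$ are consecutive in $W'$. Otherwise the path would leave $J$ to the left, or return to it from the right, and backward edges would extend $J$. So these vertices form a subpath $Y$, which we call a *knot*.

Let $x$ be the horizontal component of $\vec Y$. Then $x\le|J|$, and the backward edges of $Y$ cover $J$. Hence $|Y|\ge x+2|J|\ge3x$, and
$$\tau\cdot\vec Y\le|Y|/3+\eta|Y|\le|Y|/2 .$$
By (1), the knots of $W'$ have total length at most $2\,\mathrm{exc}(W')$.

Define the *reduced length* of an edge as its horizontal extent if its ends are in the same row, and as its length otherwise. Replace each knot $Y$ by a reordering $Y'$ of least reduced length. Then $|Y'|\le|Y|/\cos\eta\le(1+\eta^2)|Y|$, which gives the length bound.

Suppose two edges $(a,b)$ and $(a',b')$ of $Y'$ cross a vertical line in the same direction, with $a,a'$ in one row and $b,b'$ in one row. Then
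$$|x_a-x_{a'}|+|x_b-x_{b'}|<|x_a-x_b|+|x_{a'}-x_{b'}| ,$$
so exchanging them would lower the reduced length. Thus at most $2q^2$ edges of $Y'$ cross the line.

The line meets at most one knot of $W'$. It also crosses at most two edges of $W'$ outside the knots. Indeed, these edges go forward. Between any two of them the original path crosses the line backward, within that one knot, so the middle one of three would belong to the knot. Altogether the line crosses at most $q(2q^2+2)+q\le5q^3$ edges. □

## 4 Single and Multiple Radii

**Theorem 9** *For fixed $\varepsilon>0$ and $\Gamma\ge1$, there is a deterministic polynomial-time algorithm that, for every instance of MAX POLYLINE GAIN with radii of resolution $\Gamma$, returns a feasible track with at least $1-\varepsilon$ times the optimal gain.*

After rescaling $\varepsilon$, the theorem follows from Lemma 3 and the next lemma, applied to an optimal track.

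**Lemma 10** *For radii of resolution $\Gamma$ and every track $T^*$, there is a plan $(T,f)$ of width $O(1)$ and value at least $(1-15\varepsilon)\,\mathrm{gain}(T^*)$, such that $|T|\le|T^*|$ and every station of $T$ is a station of $T^*$.*

We prove it in Sects. 4.1–4.3. Scale the radii as in the definition of resolution, and put $G=\mathrm{gain}(T^*)$ and
$$\eta=\frac{\pi}{\lceil4\pi\Gamma/\varepsilon\rceil}\le\frac{\varepsilon}{4\Gamma},\qquad \gamma=\frac{\varepsilon\eta}{4},\qquad \delta=\frac{\gamma}{4}.$$

Take $S$, $E$ and the axes from Lemma 6. Initially, a settlement $p$ is *live* if $\sigma(p)$ belongs to $S$ and covers $p$. The live demand is between $(1-\varepsilon)G$ and $G$. We will discard some live settlements and assign each of the others to a station covering it.

### 4.1 Hubs, Rows and Classes

**Boxes.** Take $h$ with $2^h\delta\ge2\Gamma/\varepsilon$, and call the squares with side in $[\Gamma/\varepsilon,2\Gamma/\varepsilon)$ *boxes*. A box has $O(1)$ cells.

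Discard the settlements within distance $\Gamma$ of the boundary of their box. Each is discarded with probability at most $4\varepsilon$. By Markov's inequality, we can fix a dissection for which the discarded demand is at most $12\varepsilon G$ and the track $T_1$ of Lemma 6 exists. Every station covering a live settlement now lies in the same box as that settlement.

**Hubs.** Choose one station of $S$ in each cell that contains any. These stations, and the ends of the legs, are *hubs*. A live settlement covered by a hub is assigned to it.

The other live settlements form the *fringe*. A cell has diameter less than $2\delta$, so every fringe settlement $p$ satisfies

$$|pa|>R_p-2\delta\qquad\text{for all }a\in S. \tag{3}$$

**Classes.** Choose an angle $\theta$. For $\kappa=1,\dots,\pi/\eta$, let *class* $\kappa$ consist of the directions within $\eta/2-2\gamma$ of $\theta+\kappa\eta$, modulo $\pi$. Directions in different classes differ by at least $4\gamma$ modulo $\pi$. The *frame* of class $\kappa$ is a coordinate system whose $y$-axis has direction $\theta+\kappa\eta$.

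Discard each fringe settlement for which the direction of $p-\sigma(p)$ is in no class. For random $\theta$ this has probability $4\gamma/\eta=\varepsilon$. Fix $\theta$ so that the discarded demand is at most $\varepsilon G$, and distinct input points have distinct abscissae in every frame.

**Rows.** For cells $C,Q$, a radius $R$ and a class $\kappa$, consider the fringe settlements $p\in Q$ with $R_p=R$, with $\sigma(p)\in C$, and with $p-\sigma(p)$ in class $\kappa$. If there are any, their stations $\sigma(p)$ form the *row* $H(C,Q,R,\kappa)$. Its *normal* is the unit vector along $p-\sigma(p)$ for one such $p$.

The cells $C$ and $Q$ are at most $\Gamma$ apart. So each cell occurs in $O(1)$ rows, in either role.

**Lemma 11** *Let $\nu$ be the normal of $H(C,Q,R,\kappa)$. Every vector from a point of $C$ to a point of $Q$ is within angle $\gamma$ of $\nu$. Every secant of the row is within angle $\gamma$ of being perpendicular to $\nu$.*

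PROOF. By (3), the vector defining $\nu$ has length more than $1-2\delta$. Any other vector from $C$ to $Q$ differs from it by less than $3\delta$. The angle between them is at most $\arcsin(3\delta/(1-2\delta))\le4\delta=\gamma$.

Let $a=\sigma(p)$ and $a'=\sigma(p')$ be distinct stations of the row, with $p,p'\in Q$. Since $\sigma$ picks nearest stations, the perpendicular bisector of $aa'$ meets the segment $pp'$, which lies in $Q$. It also contains the midpoint of $aa'$, which lies in $C$. So the first statement applies to its direction. □

Thus rows of different classes are $\gamma$-transversal, and the secants of a row are within $\eta$ of the $x$-axis of its frame. In particular, two rows of different classes share at most one station. We make every such shared station a hub too. There are still $O(1)$ hubs per cell.

The stations that lie in a row and are not hubs are *ordinary*. Each of them has a unique class. An edge is *regular* if it joins two ordinary stations of the same cell and the same class.

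**Lemma 12** *There is a track $T$ through exactly the hubs and the ordinary stations, with $|T|\le|T^*|$, such that:*

1. *$\mathrm{cut}(\Sigma)=O(1)$ for every square $\Sigma$;*
2. *all but $O(1)$ edges with an end in a given cell are regular;*
3. *in the frame of class $\kappa$, a vertical line avoiding the stations crosses $O(1)$ regular edges of class $\kappa$ in each cell.*

PROOF. Skip all other stations of $T_1$. By Fact 4, the three properties in Lemma 6 persist.

Call a maximal subpath of ordinary stations within one cell a *strand*. Each cell has $O(1)$ hubs and cut $O(1)$, and hence $O(1)$ strands. Every strand lies within a leg, so by (1) the strands have total excess at most $2E$.

Put each ordinary station in just one of its rows, and apply Lemma 7 to each strand with $\mu=\varepsilon/6$. This adds at most $\varepsilon E/3$ to the length. Each strand now consists of $O(1)$ subpaths of a single class, joined by single edges. These subpaths have total excess at most $3E$.

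Apply Lemma 8 to each of them, in the frame of its class. This adds at most $6\eta^2E\le\varepsilon E/3$. Both increases together are covered by the saving of $2\varepsilon E/3$ in Lemma 6. The edges between different cells are unchanged, so the cuts of the squares are too. □

### 4.2 Separating the Classes

The dynamic program must know which class is responsible for a settlement without knowing all the stations. The next lemma makes this possible.

**Lemma 13** *There are disjoint sets $P_\kappa\subseteq P$, one for each class, that together contain the fringe and satisfy the following.*

1. *The part of $P_\kappa$ in any box is simple.*
2. *Every fringe settlement $p\in P_\kappa$ is covered by a station $\sigma'(p)$ of a row of class $\kappa$. In the frame of $\kappa$, the abscissae of $p$ and $\sigma'(p)$ differ by at most $\Gamma\eta$.*

PROOF. Fix a cell $Q$ and a radius $R$ for which there are rows $H(\cdot,Q,R,\cdot)$. For each of these $O(1)$ rows $H$, let $\mathrm{cov}(H)$ be the set of all settlements in $Q$ of radius $R$ that are covered by a station of $H$.

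Let $H,H'$ be two of these rows, of different classes and with normals $\nu,\nu'$. We claim that a line strictly separates $\mathrm{cov}(H)\setminus\mathrm{cov}(H')$ from $\mathrm{cov}(H')\setminus\mathrm{cov}(H)$.

Take $p$ in the first set and $p'$ in the second, and let $z\in Q$ be their midpoint. Some $a\in H$ covers $p$ but not $p'$, and some $a'\in H'$ covers $p'$ but not $p$. The two radii are equal, so $|pa|<|p'a|$ and $|p'a'|<|pa'|$. Equivalently,
$$(p'-p)\cdot(z-a)>0\qquad\text{and}\qquad(p'-p)\cdot(a'-z)>0 .$$

The angle between $\nu$ and $-\nu'$ lies in $[4\gamma,\pi-4\gamma]$, and $\nu-\nu'$ bisects it. By Lemma 11, the vectors $z-a$ and $a'-z$ are within $\gamma$ of $\nu$ and $-\nu'$, respectively. So they lie on opposite sides of $\nu-\nu'$, at acute angles to it, and $\nu-\nu'$ is a positive combination of them. Therefore $(p'-p)\cdot(\nu-\nu')>0$ for all such $p,p'$. This proves the claim.

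Draw such a line, avoiding the settlements, for every pair $H,H'$ of different classes. The lines divide the settlements of radius $R$ in $Q$ into $O(1)$ simple sets, called *zones*. Within a zone $Z$, the sets $\mathrm{cov}(H)\cap Z$ and $\mathrm{cov}(H')\cap Z$ are nested whenever the classes differ.

Choose a row $H$ maximizing $|\mathrm{cov}(H)\cap Z|$, and put $Z$ into $P_\kappa$, where $\kappa$ is the class of $H$. Whatever a row of another class covers in $Z$ is also covered by $H$. Each fringe settlement of $Z$ is covered by one of the rows $H(\cdot,Q,R,\cdot)$, and hence by one of class $\kappa$. By Lemma 11, the vector from the covering station to the settlement is within $\eta$ of vertical. Its length is at most $\Gamma$. □

In the frame of each class, cut the plane into vertical *strips* of width $1/4$. Discard a fringe settlement $p\in P_\kappa$ if $p$ and $\sigma'(p)$ lie in different strips of class $\kappa$. For a random offset this has probability at most $4\Gamma\eta\le\varepsilon$. Fix offsets so that the discarded demand is at most $\varepsilon G$ and no input point lies on a strip boundary.

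The live demand is now at least $(1-15\varepsilon)G$, and nothing more will be discarded. If $\sigma'(p)$ is a hub, we assign $p$ to it. The live settlements still unassigned are *pending*.

### 4.3 Sweeping a Box

**Lemma 14** *The pending settlements of a box can be assigned to stations covering them, and the items of the box can be ordered, so that every prefix of the order is narrow.*

PROOF. Fix a class $\kappa$ and one of its $O(1)$ strips meeting the box, and work in the frame of $\kappa$. Let $S'$ be the set of ordinary stations of class $\kappa$ in the box and the strip. Let $P'$ be the part of $P_\kappa$ there.

Every pending $p\in P'$ is covered by a station of $S'$. By (3) and the width of the strip,

$$|y_p-y_a|>R_p-\tfrac12\ge\tfrac12\qquad\text{for all }a\in S'. \tag{4}$$

*Layers and lanes.* Sort $S'$ by height, and split it wherever consecutive heights differ by at least $1/2$. This gives $O(1)$ *layers*. The open ranges of heights between consecutive layers, below the first and above the last are the *gaps*.

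By (4), a pending $p\in P'$ lies in a gap $(y^-,y^+)$. Write $R=R_p$. If a station $a\in S'$ below $p$ covers it, then $y_p-y_a\le R$ and $y_p-y^->R-1/2$. So $y^--y_a<1/2$, the station $a$ belongs to the layer just below the gap, and
$$y_p\in\bigl(y^-+R-\tfrac12,\;y^-+R\bigr].$$
Likewise, if a station of $S'$ above $p$ covers it, that station belongs to the layer just above the gap, and
$$y_p\in\bigl[y^+-R,\;y^+-R+\tfrac12\bigr).$$

For each gap and each radius $R$, each of these two intervals defines a *lane*. The lane consists of all settlements of $P'$, pending or not, that have radius $R$ and lie in the gap with height in the interval. We declare it *adjacent* to the corresponding layer. An unbounded gap has only one of the intervals. If the two intervals intersect, we merge the two lanes into one, adjacent to both layers. Lanes are simple and pairwise disjoint.

A merged lane is an instance of the difficulty in [15]: its settlements lie between two lines of stations that compete for them. Merging requires $2R-1<y^+-y^-\le2R$, which holds for at most one radius per gap. Hence the adjacency graph of lanes and layers is a *forest*.

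*The assignment.* For a pending $p\in P'$, choose a layer containing a station that covers it. This layer is adjacent to the lane of $p$. Suppose it lies below $p$; the other case is symmetric. Let $f(p)$ be a station $a$ of the layer that maximizes
$$u_a(x_p),\qquad\text{where }u_a(x)=y_a+\sqrt{R^2-(x-x_a)^2}.$$
These functions are defined throughout the strip. Since $p$ lies above the whole layer and some station of the layer covers it, $f(p)$ covers it.

If $x_a>x_{a'}$, then $u_a-u_{a'}$ is strictly increasing, by strict concavity. So among the settlements of one lane that are assigned to one layer, the abscissa of $f(p)$ is a non-decreasing function of $x_p$.

*The order.* Regard each lane and each layer as a list sorted by abscissa. By the monotonicity just shown, a lane and an adjacent layer can be interleaved, keeping both lists in order, so that:

(∗) each settlement $p$ of the lane that is assigned to the layer comes after $f(p)$ and before the next station of the layer.

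Because the adjacency graph is a forest, one linear order contains all these interleavings. To build it, add the lists one at a time, so that each is adjacent to at most one earlier list. Insert the elements of the new list between those of that neighbor as their interleaving prescribes, or at the end if there is no such neighbor.

Now order the items of the box. First come the hubs. Then come the orders just built, for all classes and strips in turn. Last come the remaining settlements, sorted by radius and then lexicographically.

Let $I$ be a prefix. Then $I\cap P$ is a union of prefixes of $O(1)$ lanes and a prefix of the remaining settlements, so it is simple. The stations of $\partial I$ arise in three ways.

- A link $\{p,f(p)\}$ has exactly one end in $I$. Then $f(p)$ is a hub of the box or, by (∗), the last station of its layer in $I$. There are $O(1)$ such stations.
- An edge that is not regular has an end in $I$. There are $O(1)$ such edges, by Lemma 12.
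- A regular edge has exactly one end in $I$. Either it crosses a strip boundary of its class, or both its ends lie in one layer, as they are less than $2\delta$ apart. In the latter case it crosses the vertical line just to the right of the last station of that layer in $I$. There are $O(1)$ lines of these kinds, and by Lemma 12 each crosses $O(1)$ regular edges of its class in the box.

Hence $I$ is narrow. □

PROOF OF LEMMA 10. Take the track of Lemma 12 and the assignment built above. Its value is at least $(1-15\varepsilon)G$.

Every assigned settlement lies in the same box as its station. So the items in a box, or in any larger square, form a narrow set, by the first property in Lemma 12. Split the set of all items into its at most four nonempty top-level squares, one square at a time. Continue in the same way down to the boxes. Within a box, repeatedly split off the last item in the order of Lemma 14. All sets that occur are narrow. □

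This completes the proof of Theorem 9.

### 4.4 Stations Anywhere in the Plane

**Corollary 15** *Fix $\varepsilon$ and $\Gamma$, let the radii have resolution $\Gamma$, and allow stations anywhere in the plane. Let $G^*$ be the best gain of a track from $s$ to $t$ with length at most $L$ and at most $k$ new stations, where $L\ge|st|$. For $0<\xi\le1$, one can compute, in time polynomial in $n$ and $1/\xi$, a track with at most $k$ new stations, length at most $(1+\xi)L$ and gain at least $(1-\varepsilon)G^*$.*

PROOF. Some optimal track has at most $n$ new stations, all within distance $L$ of $s$. Cover this region by a grid of mesh $\xi L/(4n)$, using $O(n/\xi)$ lines. Draw also the circle of radius $R_p$ around each settlement. As sites, take $s$, $t$, the settlements, and all common points of two distinct lines or circles.

For a new station of the optimal track, intersect a closed grid square containing it with the disks of the settlements it covers. This nonempty compact convex set either has a point on two of the curves, or is a whole disk. In both cases it contains a site, and we move the station there.

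No coverage is lost, and the length grows by at most $2n\sqrt2\,\xi L/(4n)\le\xi L$. Skip repeated sites, and apply Theorem 9 with $\lambda=1$, $c_v=0$ and $B=(1+\xi)L$. □

## 5 Distance Based Gains

If the gain has no sharp threshold, a settlement can be assigned to an approximately nearest station, and rows are not needed. On the other hand, the distances between settlements and their stations are no longer bounded.

**Theorem 16** *For fixed $\varepsilon>0$ and $\beta\ge0$, there is a deterministic polynomial-time algorithm that, for every instance of MAX POLYLINE GAIN with gains of decay order $\beta$, returns a feasible track with at least $1-\varepsilon$ times the optimal gain.*

PROOF. Apply Lemma 6 to an optimal track, of gain $G$. Take $\delta$ below half the smallest distance between distinct input points, and $2^h\delta$ at least $2/\varepsilon$ times their diameter. We build a plan on the track $T_1$.

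Going from the top level down, choose for each square $\Sigma$ of side $\ell$ a maximal set $N(\Sigma)\subseteq S\cap\Sigma$ with pairwise distances above $\varepsilon^2\ell$. We require it to contain the stations of $\Sigma$ chosen for its parent. Then $|N(\Sigma)|=O(1)$, and every station in $\Sigma$ is within $\varepsilon^2\ell$ of $N(\Sigma)$.

Let $A(\Sigma)$ be the set of settlements in $\Sigma$ within distance $\varepsilon\ell$ of $N(\Sigma)$. It is simple. It contains $A(\Sigma')$ for each child $\Sigma'$, because $\varepsilon\ell/2+\varepsilon^2\ell\le\varepsilon\ell$. Let $\Sigma_p$ be the smallest square with $p\in A(\Sigma_p)$, if there is one, and assign $p$ to its nearest station in $N(\Sigma_p)$.

*Width.* Let $I(\Sigma)=(S\cap\Sigma)\cup A(\Sigma)$. For a cell, this set has at most two items. For a larger square, we build it by uniting the sets of its four children and adding the missing settlements in lexicographic order.

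Consider a set obtained after uniting all four children, up to and including $I(\Sigma)$. Each of its settlements is assigned within $\Sigma$. If a settlement $p$ outside the set is assigned to a station in $\Sigma$, then $\Sigma_p\supseteq\Sigma$, so that station belongs to $N(\Sigma)$. As $\mathrm{cut}(\Sigma)=O(1)$, the set is narrow. Unions of fewer children are narrow as well.

Finally, unite the sets of the top-level squares and add the unassigned settlements in lexicographic order. This shows that the plan has width $O(1)$.

*Value.* Let $\sigma(p)\in S$ and $\rho=|p\,\sigma(p)|$. If $\rho=0$, then $p$ is assigned to $\sigma(p)$ in its cell. Otherwise, let $\ell$ be the smallest side length that is at least $\rho/\varepsilon$, so that $\ell<2\rho/\varepsilon$. With probability at least $1-2\varepsilon$, the points $p$ and $\sigma(p)$ lie in the same square of side $\ell$.

Suppose they do, and let $\Sigma$ be the parent of that square. Then $p$ is within $\rho+2\varepsilon^2\ell\le2\varepsilon\ell$ of $N(\Sigma)$. So $\Sigma_p$ exists and has side at most $2\ell$. Its side is at least $\ell$, because no station is closer to $p$ than $\rho$. Hence $\Sigma_p$ contains $\sigma(p)$, and
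$$|p\,f(p)|\le\rho+2\varepsilon^2\ell\le(1+4\varepsilon)\rho .$$

By Markov's inequality, with probability at least $2/3$ the settlements separated from $\sigma(p)$ in this way contribute at most $6\varepsilon G$. So for some dissection the track $T_1$ exists and the plan has value at least $(1-7\varepsilon)(1+4\varepsilon)^{-\beta}G$. The plan is feasible. Apply Lemma 3 and rescale $\varepsilon$. □

## 6 Open Problems

- Can the factor $1+\xi$ in Corollary 15 be removed? Our discretization costs a fraction of the length, whereas Lemma 6 saves only a fraction of the excess.
- Is there a PTAS for arbitrary individual radii? We use equal radii to separate the classes in Lemma 13, and bounded resolution to obtain a forest in Lemma 14.
- Our tracks may turn sharply at every station. Can one also impose a minimum turning radius, or a limit on the number of bends as suggested in [15]?
- Can the running time be reduced to a function of $\varepsilon$ times a fixed polynomial, even for a single radius?

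## References

[1] H. Alt, E.M. Arkin, H. Brönnimann, J. Erickson, S.P. Fekete, C. Knauer, J. Lenchner, J.S.B. Mitchell, and K. Whittlesey. Minimum-cost coverage of point sets by disks. In *Proc. of SoCG*, 2006.

[2] C. Ambühl, T. Erlebach, M. Mihalák, and M. Nunkesser. Constant-factor approximation for minimum-weight (connected) dominating sets in unit disk graphs. In *Proc. of APPROX*, 2006.

[3] E.M. Arkin, J.S.B. Mitchell, and G. Narasimhan. Resource-constrained geometric network optimization. In *Proc. of SoCG*, 1998.

[4] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45:753–782, 1998.

[5] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.*, 37, 2007.

[6] B. Chandra, H. Karloff, and C. Tovey. New results on the old $k$-opt algorithm for the traveling salesman problem. *SIAM J. Comput.*, 28, 1999.

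[7] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. In *Proc. of ESA*, 2018.

[8] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *Proc. of FOCS*, 2005.

[9] K. Chen and S. Har-Peled. The Euclidean orienteering problem revisited. *SIAM J. Comput.*, 38, 2008.

[10] J.R. Current, C.S. ReVelle, and J.L. Cohon. The maximum covering/shortest path problem: a multiobjective network design and routing formulation. *European J. Oper. Res.*, 21, 1985.

[11] A. Dumitrescu and J.S.B. Mitchell. Approximation algorithms for TSP with neighborhoods in the plane. *J. Algorithms*, 48, 2003.

[12] K. Glock and A. Meyer. Spatial coverage in routing and path planning problems. *European J. Oper. Res.*, 305:1–20, 2023.

[13] L.-A. Gottlieb, R. Krauthgamer, and H. Rika. Faster algorithms for orienteering and $k$-TSP. arXiv:2002.07727, 2020.

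[14] D.S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32, 1985.

[15] E. Kranakis, P. Penna, K. Schlude, D.S. Taylor, and P. Widmayer. Improving customer proximity to railway stations. In *Proc. of CIAC*, 2003.

[16] J. Li and Y. Jin. A PTAS for the weighted unit disk cover problem. In *Proc. of ICALP*, 2015. arXiv:1502.04918.

[17] C.H. Papadimitriou. The Euclidean travelling salesman problem is NP-complete. *Theoret. Comput. Sci.*, 4, 1977.

[18] Q. Qian, Y. Wang, and D. Boyle. On solving close enough orienteering problems with overlapped neighborhoods. arXiv:2310.04257, 2023.

[19] K. Ren and M.R. Salavatipour. Approximation schemes for orienteering and deadline TSP in doubling metrics. In *Proc. of APPROX*, 2025. arXiv:2405.00818.
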